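# How Many Test Labels Can Be Generated Under Hidden Confounding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Invariance reproduces the law of a Gaussian test environment from the causal parameters and the population moments of the test covariates. We ask what survives when these moments are unknown and only $n$ unlabeled test points in dimension $p$ are available. How many labeled pairs can be generated so that no test distinguishes them from a real sample? We find the exact asymptotic answer. It is an explicit fraction of $n$ that depends only on $p/n$ and on the causal Mahalanobis ratio $r$, and it is positive precisely when $r+p/n<1$ in the limit. A new generator attains this fraction by labeling observed points, even when the conditional law of the response cannot be learned. No generator exceeds it, even if allowed to invent covariates. When $p$ is proportional to $n$, the plug-in generator attains no positive fraction.

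*Keywords:* Causal Inference; Hidden Confounding; Synthetic Data; Le Cam Deficiency.

## 1. Introduction

Under hidden confounding, a shift in the covariates also changes the conditional law of the response. García Meixide and Ríos Insua (2024) showed that this change can be computed without test labels. Their method, Generative Invariance (GI), assumes that the covariance between covariates and response noise is common to all environments, as in Rothenhäusler and others (2019). It yields a generator that turns Gaussian test covariates into an exact copy of a labeled test sample. A Bayesian extension supplies predictive distributions (García Meixide and Ríos Insua, 2025).

The copy is exact only if the generator is given the population mean and covariance of the test covariates. In applications these come from a finite unlabeled sample, and all synthetic labels share the same estimation error. This matters when the synthetic sample is used to fit, validate or calibrate a model. The guarantees of every such analysis carry over if the whole sample is close to a real one in total variation. We determine how large such a sample can be.

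Two lines of work study related conversions. The first is the comparison of experiments (Le Cam, 1964, 1986), which in regular models of fixed dimension reduces locally to a comparison of Fisher informations. The closest results are those of Hansen and Torgersen (1974) and Swensen (1980), who compare linear normal experiments with fixed designs and a common variance. In our problem the design is random with unknown covariance, its dimension grows, and the unknown variance differs between the two experiments.

The second line is sample amplification (Axelrod and others, 2020, 2024), which established that convincing samples can be generated without learning their law. Zare Moayedi and others (2026) obtain near-optimal sample complexities for a private Gaussian version. There the input and the output follow the same law, whereas we must generate a variable that is never observed.

We obtain the following results.

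- We give the largest attainable label fraction in closed form (Theorem 5.1). In proportional dimension it is strictly below the Fisher information ratio.
- We construct a generator that attains it, using a leverage correction and a rejection step. It has no tuning parameters and needs no bounds on the test mean or on the conditioning of the test covariance.
- We find a second, strictly larger threshold when $r$ is known. Both vanish exactly when a finite-sample form of the causal Mahalanobis condition fails (Theorem 5.2).
- We show that the plug-in GI generator is detected at every positive label fraction in proportional dimension (Proposition 5.3).

### 1.1 Structure of the paper

Section 2 states the problem, and Section 3 introduces the two thresholds. Section 4 constructs the generators, and Section 5 contains the main theorems. Section 6 evaluates the thresholds. Longer proofs are in Appendices A–D.

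## 2. Notation and setup

In the test environment, $(X,\varepsilon)\in\mathbb R^{p}\times\mathbb R$ is a nondegenerate Gaussian vector and
$$Y=\beta_*^\top X+\varepsilon,\quad X\sim\mathcal N(\mu_0,\Sigma_0),\quad \varepsilon\sim\mathcal N(0,\sigma^2),\quad \operatorname{Cov}(X,\varepsilon)=K_*\ne0 .$$
The *causal Mahalanobis ratio* is
$$r=K_*^\top\Sigma_0^{-1}K_*/\sigma^2 .$$
The causal Mahalanobis condition of GI is $r<1$. With $\xi\sim\mathcal N(0,1)$, the GI generator assigns to $X$ the label
$$\beta_*^\top X+K_*^\top\Sigma_0^{-1}(X-\mu_0)+\sigma\sqrt{1-r}\,\xi. \tag{1}$$

We regard $(\beta_*,K_*,\sigma)$ as known from the training sources; Corollary 5.4 allows estimates. The pair $(\mu_0,\Sigma_0)$ is unknown. For $J\subset(0,1)$, let $\mathcal P(J)$ be the set of laws of $(X,Y)$ with $r\in J$.

A *generator* is any Markov kernel taking i.i.d. test covariates $X_1,\dots,X_n$ to $k$ pairs in $\mathbb R^p\times\mathbb R$. Its *error* at $\mathbb P$ is the total variation distance between the law of its output and $\mathbb P^{\otimes k}$. The Le Cam deficiency of the unlabeled sample relative to the labeled one is
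$$\Delta_n(J)=\inf_{\text{generators}}\ \sup_{\mathbb P\in\mathcal P(J)}\text{error at }\mathbb P .$$
Throughout, $p/n\to\gamma\in[0,1)$ and $k/n\to\kappa$. We write $\bar\gamma=1-\gamma$, $q=p-1$ and $\theta=1/r$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm.

A change of coordinates simplifies the model. Apply to $X$ an invertible linear map that sends $K_*/\sigma$ to the last basis vector, and call the result $(W,U)\in\mathbb R^{q}\times\mathbb R$. Put $e=\varepsilon/\sigma$, so that $\operatorname{Cov}(W,e)=0$ and $\operatorname{Cov}(U,e)=1$. The last diagonal entry of the new precision matrix is $r$. Therefore
$$U=b_0+b^\top W+R,\qquad \begin{pmatrix}R\\ e\end{pmatrix}\sim\mathcal N\left(0,\begin{pmatrix}\theta&1\\1&1\end{pmatrix}\right)\ \text{independently of }W, \tag{2}$$
for some unknown $b_0,b$. Generating $Y$ is equivalent to generating $e$.

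We also write $W,U,R$ for the stacked observations. Let $P$ project onto the orthogonal complement of the columns of $(1_n,W)$, and let $\hat R=PU=PR$ be the least squares residuals. The leading $k\times k$ block of $P$ is denoted by $A$. Its law does not depend on $(\mu_0,\Sigma_0)$.

## 3. Population label rates

This section defines and motivates the thresholds. Section 5 shows that they are sharp.

### 3.1 Low dimensional features ($\gamma=0$)

A label reveals $U-e$, which follows the regression (2) with variance $\theta-1$ in place of $\theta$. Relative to a labeled point, an unlabeled point therefore carries a fraction $1-r$ of the Fisher information about $(b_0,b)$. It carries a fraction $(1-r)^2$ of the information about $\theta$. Classical local theory suggests the label rate $(1-r)^2$. Neither information ratio depends on $p$.

### 3.2 High dimensional features ($\gamma>0$)

Consider an eigenvector of $A$ with eigenvalue $a$. In this direction the least squares error has variance $\theta(1-a)$. To reach the required variance $\theta-1$, the generator has to supply noise of variance $\theta a-1$. This requires $a\ge r$.

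That noise carries information $\frac12(1-r/a)^{-2}$ about $\log\theta$, while the residuals provide $(n-p)/2$ in total. We are led to two conditions:
$$\lambda_{\min}(A)>r,\qquad D(r):=n-p-\operatorname{tr}\,(I-rA^{-1})^{-2}>0. \tag{3}$$

For $0<\kappa<\bar\gamma$, the eigenvalues of $A$ are described in the limit by the Wachter measure of total mass $\kappa$ (Lemma A.1):
$$\nu(da)=(\kappa-\gamma)_+\delta_1(da)+\frac{\sqrt{(a_+-a)(a-a_-)}}{2\pi a(1-a)}1_{[a_-,a_+]}(a)\,da,\qquad a_\pm=\left(\sqrt{\bar\gamma(1-\kappa)}\pm\sqrt{\gamma\kappa}\right)^2 .$$
For $r+\gamma<1$, define
$$\kappa_\circ(r,\gamma)=\left(\sqrt{\bar\gamma(1-r)}-\sqrt{\gamma r}\right)^2,$$
$$\kappa_*(r,\gamma)=\bar\gamma(1-r)+\frac r2-\frac{3-2r}{4}\left[r(1-2\gamma)+\sqrt{r^2(1-2\gamma)^2+8r\gamma\bar\gamma}\right]. \tag{4}$$
Set both to zero when $r+\gamma\ge1$. These definitions include $\gamma=0$, where $\kappa_\circ=1-r$ and $\kappa_*=(1-r)^2$. The two thresholds are the limiting forms of the conditions in (3).

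**Proposition 3.1.** *If $r+\gamma<1$, then $0<\kappa_*<\kappa_\circ$. Moreover, for $0<\kappa<\bar\gamma$:*

*(i) $r-a_-$ has the sign of $\kappa-\kappa_\circ$;*

*(ii) if $\kappa<\kappa_\circ$, then $\int(1-r/a)^{-2}\,\nu(da)-\bar\gamma$ has the sign of $\kappa-\kappa_*$.*

## 4. Empirical generators

Both generators below keep $X_1,\dots,X_k$ and attach the labels $\beta_*^\top X_i+\sigma\tilde e_i$. If their stated requirements fail, they set $\tilde e=0$.

Suppose $A$ is invertible, and put $s=A^{-1/2}\hat R_{1:k}$. Given $W$, we have $s\sim\mathcal N(0,\theta I_k)$. For $0<t<\lambda_{\min}(A)$, define
$$Q_t(\cdot\mid s)=\mathcal N\left(tA^{-1/2}s,\ I-tA^{-1}\right). \tag{5}$$
When $r$ is known, we draw $\tilde e$ from $Q_r$. Completing least squares noise to a prescribed covariance is the classical device for comparing linear normal experiments (Hansen and Torgersen, 1974).

**Proposition 4.1** (Exact labels). *Given $W$ with $\lambda_{\min}(A)>r$, the labels obtained from $\tilde e\sim Q_r(\cdot\mid s)$ have exactly the same joint law with $X_1,\dots,X_k$ as the true labels.*

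*Proof.* Given $W$, the vector $(R_{1:k},\tilde e)$ is centered Gaussian, and $\operatorname{Cov}(\hat R_{1:k},R_{1:k})=\theta A$. Hence $\operatorname{Cov}(\tilde e,R_{1:k})=rA^{-1}\theta A=I$ and $\operatorname{Var}\tilde e=r^2\theta A^{-1}+I-rA^{-1}=I$, as in (2). ∎

When $r$ is unknown, its estimation error inflates the variance of the score of the family (5). The following algorithm removes the excess by rejection.

**Algorithm 1.**

1. Compute $\hat r=(n-p-k)/(\|\hat R\|^2-\|s\|^2)$. Require $\hat r<\lambda_{\min}(A)$ and $D(\hat r)>0$.
2. Work in an eigenbasis of $A$, with eigenvalues $a_j$. Draw $\xi\sim\mathcal N(0,I_k)$ and set
$$\tilde e_j=\frac{\hat r s_j}{\sqrt{a_j}}+\sqrt{1-\frac{\hat r}{a_j}}\,\xi_j,\qquad \ell=\sum_{j=1}^k\left\{\frac{\hat r s_j\xi_j}{\sqrt{a_j-\hat r}}-\frac{\hat r(\xi_j^2-1)}{2(a_j-\hat r)}\right\}.$$
3. Accept $\tilde e$ with probability $\exp\{-\ell^2/D(\hat r)\}$. Otherwise return to Step 2.

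Step 2 samples from $Q_{\hat r}$, and $\ell$ is the score of (5) with respect to $\log t$ at $t=\hat r$.

**Proposition 4.2.** *For each $\eta\in(0,1)$ there is a sequence $\epsilon_n(\eta)\to0$ with the following property. Whenever $(1_n,W)$ has full column rank, $r\le(1-\eta)\lambda_{\min}(A)$ and $D(r)\ge\eta n$, the error of Algorithm 1 conditionally on $W$ is at most $\epsilon_n(\eta)$.*

The proof also shows that the acceptance rate is $\{D(r)/(n-p-k)\}^{1/2}+o_P(1)$. Both propositions are conditional on $W$, so they hold for non-Gaussian $W$ as long as (2) does.

## 5. Generator asymptotics

Our main result identifies (4) as the number of labeled pairs obtainable per unlabeled point.

**Theorem 5.1** (Optimal label rate). *Let $0<r'<r<1$.*

*(i) If $\kappa<\kappa_*(r,\gamma)$, the error of Algorithm 1 tends to zero uniformly over $\mathcal P((0,r])$.*

*(ii) If $\kappa>\kappa_*(r,\gamma)$, then $\liminf_n\Delta_n([r',r])>0$.*

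The interval in (ii) may be arbitrarily short. Exact knowledge of $r$ raises the threshold.

**Theorem 5.2** (Known ratio). *Let $0<r<1$.*

*(i) If $\kappa<\kappa_\circ(r,\gamma)$, the error of the generator in Proposition 4.1 tends to zero uniformly over $\mathcal P(\{r\})$.*

*(ii) If $\gamma>0$ and $\kappa>\kappa_\circ(r,\gamma)$, then $\Delta_n(\{r\})\to1$.*

*(iii) If $r+\gamma>1$, then $\liminf_n\Delta_n(\{r\})>0$ even for $k=1$.*

Thus the causal Mahalanobis condition becomes, asymptotically,
$$K_*^\top\Sigma_0^{-1}K_*<\sigma^2\,(1-p/n).$$
When this holds with a fixed margin, a positive fraction of the sample can be labeled. When it fails with a fixed margin, not even one pair can be generated.

For $\gamma>0$ the generators succeed without learning (1). The minimax prediction risk for $b^\top W$ with a centered Gaussian design is $\theta q/(n-q-1)$; see Mourtada (2022). Since $\mathbb E[e\mid X]=r(U-b_0-b^\top W)$, every estimator of $\mathbb E[Y\mid X]$ has worst-case squared error at least $\sigma^2r\gamma/\bar\gamma$ in the limit.

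The difficulty in the converse statements is that the matrix in (3) is not visible in the output. A generator might violate (3) and hide the violation in the randomness of the covariates that it does not release. Appendix C excludes this. It recovers the relevant hidden statistics from the output, including their first two moments on the $\sqrt n$ scale.

The *plug-in generator* applies (1) to $X_1,\dots,X_k$, with $\mu_0,\Sigma_0$ replaced by the empirical moments of all $n$ points. A negative radicand is replaced by zero.

**Proposition 5.3.** *If $\gamma>0$, $k\le n$ and $\kappa>0$, the error of the plug-in generator tends to one for each fixed $r$.*

Training data whose law does not involve $(\mu_0,\Sigma_0)$ only add randomization, so the converse statements hold for any amount of them. Attainability extends to accurate estimates.

**Corollary 5.4.** *Let $\mathbb P\in\mathcal P(\{r\})$ and $\kappa<\kappa_*(r,\gamma)$. Let $(\hat\beta,\hat K,\hat\sigma)$ be independent of the test sample, and let $\hat{\mathbb P}$ be the law with these parameters and the true $(\mu_0,\Sigma_0)$. Suppose that $\hat K^\top\Sigma_0^{-1}\hat K/\hat\sigma^2\to r$ and $k\,\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\to0$ in probability. Then Algorithm 1, run with the estimates, has vanishing error.*

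*Proof.* Condition on the estimates. The laws $\mathbb P$ and $\hat{\mathbb P}$ have the same covariate marginal, and the bound in Theorem 5.1(i) does not depend on $(\beta_*,K_*,\sigma)$. By continuity of $\kappa_*$, the output is within $o_P(1)$ of $\hat{\mathbb P}^{\otimes k}$. Pinsker's inequality finishes the proof. ∎

## 6. Numerical examples

The table evaluates $\kappa_*$ from (4), with $\kappa_\circ$ in parentheses.

| | $\gamma=0$ | $\gamma=0.1$ | $\gamma=0.25$ | $\gamma=0.5$ |
|---|---|---|---|---|
| $r=0.1$ | 0.810 (0.900) | 0.608 (0.640) | 0.417 (0.440) | 0.187 (0.200) |
| $r=0.25$ | 0.563 (0.750) | 0.382 (0.440) | 0.219 (0.250) | 0.058 (0.067) |
| $r=0.5$ | 0.250 (0.500) | 0.139 (0.200) | 0.049 (0.067) | 0 (0) |

For $r=\gamma=1/4$, the optimal rate is exactly $7/32$. The Fisher information ratio is $9/16$, and multiplying it by the fraction $\bar\gamma$ of residual degrees of freedom still gives $27/64$.

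## 7. Conclusions

Under invariant Gaussian confounding, $n$ unlabeled test points can be converted into $\kappa_*n$ labeled pairs, to first order, and no more. The guarantee concerns the synthetic sample used on its own. It does not cover analyses that also use the remaining $n-k$ covariates.

We have not determined the behavior at the thresholds, or the value of the limiting error between them. Other open cases are non-Gaussian $(R,e)$ and training samples too small for Corollary 5.4.

## Appendix A. Auxiliary results for asymptotic theory

We use the following standard bound without further comment. The singular values of an $m\times l$ standard Gaussian matrix, $l\le m$, lie in $[\sqrt m-\sqrt l-t,\sqrt m+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

**Lemma A.1.** *Let $0<\kappa<\bar\gamma$. Let $A$ be as in Section 2, or the leading $k\times k$ block of the projection onto the complement of a uniformly random subspace of dimension $\gamma n+o(n)$. Then $\lambda_{\min}(A)\ge a_--o_P(1)$, and $n^{-1}\operatorname{tr}f(A)\to\int f\,d\nu$ in probability for every continuous $f$.*

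*Proof.* For a uniform subspace, the nonzero eigenvalues of $I-A$ are distributed as the squared sample canonical correlations of two independent Gaussian samples. When $\gamma>0$, the claims are Wachter's (1980) theorem and the convergence of the largest correlation to the edge of its support; see Bao and others (2019, Theorems 1.3 and 1.5).

When $\gamma=0$, the rank of $I-A$ is $o(n)$, which gives the trace limit. Enlarging the subspace decreases $A$, so the eigenvalue bound follows by letting $\gamma\downarrow0$.

It remains to account for the column $1_n$. Generate a uniform $p$-dimensional subspace from a uniform unit vector $u$ and a uniform $q$-dimensional subspace of $u^\perp$. We have $\|u_{1:k}\|^2-k/n\to0$ in probability. Hence there are orthogonal matrices $O_1,O_2$, depending only on $u$, such that $O_2O_1u=1_n/\sqrt n$, the matrix $O_1$ is block diagonal with blocks of sizes $k$ and $n-k$, and $\|O_2-I\|=o_P(1)$. The rotated subspace has the law of the span of $(1_n,W)$. The first rotation preserves the spectrum of $A$, and the second moves it by $o_P(1)$. ∎

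### A.1 Proof of Proposition 3.1

Write $\alpha_t=\arcsin\sqrt t$. Then $\sqrt{a_-}=\cos(\alpha_\gamma+\alpha_\kappa)$ and $\sqrt{\kappa_\circ}=\{\cos(\alpha_\gamma+\alpha_r)\}_+$. Both quantities in (i) have the sign of $\alpha_r+\alpha_\gamma+\alpha_\kappa-\pi/2$.

For $\gamma=0$ the integral in (ii) equals $\kappa/(1-r)^2$, and the remaining claims follow. Assume now that $\gamma>0$, $r+\gamma<1$ and $0<\kappa<\kappa_\circ$. For $z<a_-$,
$$\psi(z):=\int\frac a{a-z}\,\nu(da)=\frac{\kappa+\bar\gamma-z-\sqrt{(a_--z)(a_+-z)}}{2(1-z)}.$$
This follows by Stieltjes inversion. The right side continues analytically off $[a_-,a_+]\cup\{1\}$ and vanishes at infinity, and its jump and its pole at $1$ give the measure $a\,\nu(da)$. Thus $\psi(z)$ is the smaller root of
$$(1-z)\psi^2-(\kappa+\bar\gamma-z)\psi+\kappa\bar\gamma=0. \tag{6}$$

Take $z=r$. Since $\psi>0$ and $\psi^2\le\kappa\bar\gamma/(1-r)<\bar\gamma^2$, the number $y=\bar\gamma-\psi$ lies in $(0,\bar\gamma)$. Solving (6) for $\kappa$ gives
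$$\kappa=\phi(y):=\bar\gamma(1-r)+r\gamma-(1-r)y-r\gamma\bar\gamma/y .$$
The square root of the discriminant of (6) is
$$\varrho=\kappa+\bar\gamma-r-2(1-r)\psi=(1-r)y-r\gamma\bar\gamma/y>0 .$$
Hence $y>y_0:=\{r\gamma\bar\gamma/(1-r)\}^{1/2}$. On $(y_0,\bar\gamma)$ the function $\phi$ decreases from $\kappa_\circ$ to $0$.

Differentiating (6) gives $\psi'=\psi(1-\psi)/\varrho$. Therefore
$$\int\frac{a^2\,\nu(da)}{(a-r)^2}-\bar\gamma=\psi+r\psi'-\bar\gamma=-\frac{y^2-r(1-2\gamma)y-2r\gamma\bar\gamma}{\varrho}.$$
The numerator equals $y\varrho-r(\bar\gamma-y)(\gamma+y)$, so it is negative at $y_0$ and positive at $\bar\gamma$. Its unique positive root $y_*$ therefore lies between them. This root is half the bracket in (4). Substituting $r\gamma\bar\gamma/y_*=\{y_*-r(1-2\gamma)\}/2$ shows that $\phi(y_*)=\kappa_*$, which proves the remaining claims. ∎

## Appendix B. Proofs of attainability

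### B.1 Proof of Proposition 4.2

Condition on $W$. The entries of $s$ are orthonormal coordinates of $PR$. Hence $s$, $\hat r$ and $(I-P)R$ are independent, and $(n-p-k)r/\hat r\sim\chi^2_{n-p-k}$. The output is a function of $s$, $\tilde e$ and $(I-P)R$. By Proposition 4.1, it suffices to show that $(s,\tilde e)$ is close in total variation to $(s,e)$, where $e\sim Q_r(\cdot\mid s)$ is independent of $\hat r$.

The Fisher information of (5) about $\log t$ at $t=r$, averaged over $s$, is
$$J_n=\sum_j\left\{\frac r{a_j-r}+\frac{r^2}{2(a_j-r)^2}\right\}=\frac{n-p-k-D(r)}2 .$$
Take any sequence of instances satisfying the hypotheses. Along a subsequence, $J_n/n\to\mathcal J\ge0$ and $(n-p-k)/(2n)\to\mathcal I$, with $2(\mathcal I-\mathcal J)\ge\eta$. It is enough to prove convergence along such subsequences. Note that $u_n=\sqrt n\log(\hat r/r)$ converges in law to $u\sim\mathcal N(0,1/\mathcal I)$.

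Let $\mathcal L(h)$ be the log density of $Q_{r\exp h}$ at $e$. It is a sum of $k\le n$ independent terms. For $|h|\le\eta/2$, the first three derivatives of the $j$th term are bounded by $c_\eta(1+rs_j^2+e_j^2)$. Thus $S_n=\mathcal L'(0)/\sqrt n$ is tight, $-\mathcal L''(0)/n\to\mathcal J$ in probability, and
$$\mathcal L(u_n/\sqrt n)-\mathcal L(0)=u_nS_n-\tfrac12\mathcal Ju_n^2+o_P(1),\qquad \mathcal L'(u_n/\sqrt n)/\sqrt n=S_n-\mathcal Ju_n+o_P(1).$$
Also $D(\hat r)/n\to2(\mathcal I-\mathcal J)$ in probability, and the requirements of Step 1 hold with probability tending to one.

Given $(s,\hat r)$, the variable $\ell$ of Step 2 is a sum of independent centered terms. Their variances sum to $n\mathcal J+o_P(n)$, and their fourth moments sum to $O_P(n)$. By Lyapunov's theorem, or Chebyshev's inequality if $\mathcal J=0$, the acceptance rate converges in probability to $(1-\mathcal J/\mathcal I)^{1/2}$.

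Let $\Lambda_n$ be the density of the accepted vector given $(s,\hat r)$, relative to $Q_r$ and evaluated at $e$. Put $\Lambda_n=0$ if Step 1 fails. We have shown that $\Lambda_n=\Lambda(S_n,u_n)+o_P(1)$, where
$$\Lambda(S,u)=\sqrt{\frac{\mathcal I}{\mathcal I-\mathcal J}}\exp\left\{uS-\frac{\mathcal Ju^2}2-\frac{(S-\mathcal Ju)^2}{2(\mathcal I-\mathcal J)}\right\}.$$
Completing the square gives, for every $S$,
$$\mathbb E\Lambda(S,u)=\int\frac{\mathcal I}{\sqrt{2\pi(\mathcal I-\mathcal J)}}\exp\left\{-\frac{(\mathcal Iu-S)^2}{2(\mathcal I-\mathcal J)}\right\}du=1 .$$

Put $g_m(S)=\mathbb E[\Lambda(S,u)\wedge m]$. Since $u_n$ is independent of $(s,e)$, we get $\mathbb E[\Lambda_n\mid s,e]\ge g_m(S_n)-o_P(1)$. The total variation distance is therefore at most
$$\mathbb E\big(1-\mathbb E[\Lambda_n\mid s,e]\big)_+\le\mathbb E\{1-g_m(S_n)\}+o(1).$$
By Dini's theorem, $g_m\uparrow1$ uniformly on compact sets. Tightness of $S_n$ completes the proof. ∎

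### B.2 Proof of Theorems 5.1(i) and 5.2(i)

By eigenvalue interlacing, the hypotheses of Propositions 4.1 and 4.2 persist when $k$ decreases. They also persist when $r$ decreases. We may thus assume $\kappa>0$ and check them at the stated $r$.

If $\kappa<\kappa_\circ$, Lemma A.1 and Proposition 3.1(i) give $r\le(1-\eta)\lambda_{\min}(A)$ with probability tending to one, for some $\eta>0$. If also $\kappa<\kappa_*$, then $D(r)/n$ has a positive limit in probability by Proposition 3.1(ii). The law of $A$ is parameter free, so the conclusions are uniform. ∎

## Appendix C. Proofs of impossibility

We first reduce an arbitrary generator to a normal form. We then recover its hidden statistics from its output, and finally apply an information inequality. Constants $c,c_0,c_1,c_2$ do not depend on $n$, and $n$ is large.

### C.1 A normal form

Let $T$ be the $q\times q$ Bartlett factor. It is upper triangular with independent entries, $T_{jj}\sim\chi_{n-j+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i<j$. An $n\times q$ standard Gaussian matrix can be written as $OT$, where $O$ is a uniform orthonormal frame independent of $T$.

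Let $\mathbb Q_\theta$ be the law of $(G,v)$, where $G$ is a $k\times q$ standard Gaussian matrix and $v\sim\mathcal N(0,(\theta-1)I_k)$ is independent of $G$. The next lemma is a Hunt–Stein argument.

**Lemma C.1.** *Let $\Theta$ be a finite set with $1/\theta\in J$ for all $\theta\in\Theta$. There is a Markov kernel taking $S>0$ to $(C,x)\in\mathbb R^{k\times q}\times\mathbb R^k$ with the following property. For $\theta\in\Theta$, let $S\sim\theta\chi^2_{n-q}$, and let $T$, $\zeta\sim\mathcal N(0,I_q)$ and $(S,C,x)$ be independent. Put*
$$v=x+\sqrt\theta\,C\zeta. \tag{7}$$
*Then the law of $(CT,v)$ is within $\Delta_n(J)+2/n$ of $\mathbb Q_\theta$ in total variation.*

*Proof.* Let $\mathcal G$ be the group of upper triangular $p\times p$ matrices with positive diagonal and last diagonal entry $1$. Restrict to the submodel in which each row $(W_i^\top,U_i)$ equals $(g_i^\top,R_i)M$, with $g_i\sim\mathcal N(0,I_q)$ and $M\in\mathcal G$. By the Bartlett decomposition, the Gram matrix of the data is
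$$\hat M^\top\operatorname{diag}(I_q,S)\,\hat M,\qquad \hat M=\mathcal TM,\qquad \mathcal T=\begin{pmatrix}T&\sqrt\theta\,\zeta\\0&1\end{pmatrix},$$
with $S,T,\zeta$ independent. The pair $(S,\hat M)$ is sufficient.

Take a generator with error at most $\Delta_n(J)+1/n$. From its output form the $k\times p$ matrix $Z$ with rows $(W_i^\top,U_i-e_i)$. By sufficiency, the law of $Z$ given $(S,\hat M)$ is parameter free. For every $M$, the law of $ZM^{-1}=Z\hat M^{-1}\mathcal T$ is within $\Delta_n(J)+1/n$ of $\mathbb Q_\theta$. The same holds when $M$ is drawn from any prior $\pi$.

The group $\mathcal G$ is solvable, hence amenable. It therefore carries probability measures $\pi_m$ whose left translates satisfy $\mathrm{TV}(t\pi_m,\pi_m)\to0$ for every $t\in\mathcal G$ (Bondar and Milnes, 1981). By dominated convergence, we can choose $\pi$ with $\mathbb E\,\mathrm{TV}(\mathcal T\pi,\pi)\le1/n$ for all $\theta\in\Theta$. At a cost of $1/n$, we may then take $\hat M\sim\pi$ independent of $(S,\mathcal T)$. Set $(C,x)=Z\hat M^{-1}$, and note that $(C,x)\mathcal T=(CT,v)$. ∎

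For the rest of this appendix, $A=I-CC^\top$.

### C.2 Removing the Bartlett factor

Imaginary Gaussian noise cancels real Gaussian noise in the expectation of a polynomial (Stefanski, 1989). We develop a multiplicative version of this fact, beginning with the diagonal of $T$. Fix an integer $L$.

**Lemma C.2.** *Let $d\sim\chi_m$ with $m$ large. There is a complex random variable $\omega=m^{-1/2}\{1+\rho m^{-1/2}\exp(\mathrm i\varphi)\}$ such that $\mathbb E\omega^l\,\mathbb Ed^l=1$ for $0\le l\le L$. Here $\rho$ depends only on $L$, and $\varphi$ has a density between $1/(4\pi)$ and $3/(4\pi)$ on $[-\pi,\pi]$.*

*Proof.* Let $g(z)=m^{z/2}/\mathbb Ed^z=(m/2)^{z/2}\Gamma(m/2)/\Gamma((m+z)/2)$. By Stirling's formula, this analytic function is bounded on $|z|\le\sqrt m$, uniformly in $m$. Cauchy's estimates show that its forward differences $b_l=\sum_{j}\binom lj(-1)^{l-j}g(j)$ are $O(m^{-l/2})$ for $l\le L$. Give $\varphi$ the density
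$$\frac1{2\pi}\Big(1+2\sum_{l=1}^Lb_l\,m^{l/2}\rho^{-l}\cos l\varphi\Big),$$
which obeys the stated bounds when $\rho$ is large. Then $\mathbb E(\sqrt m\,\omega-1)^l=b_l$. Binomial inversion gives $\mathbb E(\sqrt m\,\omega)^l=g(l)$. ∎

Let $T'$ be an upper triangular matrix with independent entries, independent of everything else. Its diagonal entries are $1/\omega_j$, with $\omega_j$ from Lemma C.2 for $m=n-j+1$. Its entries above the diagonal are $\mathrm i$ times standard normals. Define
$$\tilde C=CT\,T'^{-1},\qquad \tilde A=I-\tilde C\tilde C^\top,$$
where the transpose is taken without conjugation. The matrix $\tilde C$ can be computed from $CT$ and $T'$, without knowing $C$.

**Lemma C.3.** *Let $C$ be a fixed real $k\times q$ matrix.*

*(i) $\mathbb E\phi(\tilde C)=\phi(C)$ for every polynomial $\phi$ of degree at most $L$ in the entries.*

*(ii) Let $\|C\|\le c_1$, and let $f$ be a polynomial of degree at most $L/2$. For every real $k\times k$ matrix $B$,*
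$$\mathbb E\big|\operatorname{tr}B\{f(\tilde A)-f(A)\}\big|^4\le c\,\|B\|_F^4/n^2,$$
*where $c$ depends only on $f,L,c_1,\gamma$.*

*Proof.* (i) The $j$th column of the identity $\tilde CT'=CT$ reads
$$\tilde C_j=\omega_j\big(T_{jj}C_j+C_{<j}\,g-\mathrm i\,\tilde C_{<j}\,g'\big).$$
Here $g,g'$ are standard Gaussian vectors, and $\omega_j,T_{jj},g,g',\tilde C_{<j}$ are independent.

We use induction on the number $j$ of columns on which $\phi$ depends. The function
$$\bar\phi(Z)=\mathbb E\,\phi\big(Z,\ \omega_j(T_{jj}C_j+C_{<j}g-\mathrm iZg')\big)$$
is a polynomial of degree at most $L$ in $j-1$ columns. Hence $\mathbb E\phi(\tilde C_{\le j})=\mathbb E\bar\phi(\tilde C_{<j})=\bar\phi(C_{<j})$.

At $Z=C_{<j}$, the Gaussian vectors enter only through $g-\mathrm ig'$. Its law is invariant under multiplication by unit complex numbers, so all its nonconstant monomials have mean zero. Therefore $\bar\phi(C_{<j})=\mathbb E\phi(C_{<j},\omega_jT_{jj}C_j)$. This equals $\phi(C_{\le j})$ by Lemma C.2.

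(ii) We first show that every moment of $\sqrt n\,\|T'^{-1}\|$ is bounded. Since $\gamma<1$, we have $|T'_{jj}|\ge c_0\sqrt n$. The strictly upper triangular part of an $m\times m$ standard Gaussian matrix has expected norm at most $2\sqrt m$, by Jensen's inequality. Its norm exceeds this by $t$ with probability at most $e^{-t^2/2}$.

Split the indices into a bounded number of consecutive blocks, each of size at most $(c_0/8)^2n$. With probability at least $1-e^{-cn}$, the off-diagonal part of $T'$ has norm at most $3\sqrt n$, and its restriction to each diagonal block has norm at most $c_0\sqrt n/2$. On this event, write $T'=T_0+T_1$ with $T_0$ the block diagonal part. Then $\|T_0^{-1}\|\le2/(c_0\sqrt n)$, and $T_0^{-1}T_1$ has bounded norm and is nilpotent of bounded order. A finite Neumann series gives $\|T'^{-1}\|\le c/\sqrt n$.

For the exceptional event, let $y$ be row $l$ of $T'^{-1}$. It satisfies $y_j=0$ for $j<l$, $y_l=\omega_l$, and $y_j=-\omega_j\sum_{i<j}y_iT'_{ij}$ for $j>l$. For each fixed integer $m$ and each $j>l$, it follows that
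$$\mathbb E\|y_{\le j}\|^{2m}\le(1+c/n)\,\mathbb E\|y_{<j}\|^{2m}.$$
Thus $\mathbb E\|\sqrt n\,T'^{-1}\|_F^{2m}\le cn^m$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to every moment. Consequently $\sqrt n\|T'^{-1}\|$ and $\|\tilde C\|$ have bounded moments of all orders.

The entries of $T$ and $T'$ can be realized as functions of disjoint sets of independent standard normals, with bounded Lipschitz constants. For $1/\omega_j$ this uses the quantile transform and the density bounds in Lemma C.2. Differentiation gives $d\tilde C=(C\,dT-\tilde C\,dT')\,T'^{-1}$. The gradient of $\Phi=\operatorname{tr}Bf(\tilde A)$ in these normals therefore satisfies
$$\|\nabla\Phi\|\le c\,\|B\|_F\,(1+\|\tilde C\|)^{L}\,\|T'^{-1}\| .$$
The Gaussian Poincaré inequality $\mathbb E|\Phi-\mathbb E\Phi|^4\le c\,\mathbb E\|\nabla\Phi\|^4$ holds with an absolute constant (Pisier, 1986). Together with (i), it proves (ii). ∎

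### C.3 Transfer to the hidden statistics

Total variation does not control moments, so we work with moments of weak limits. Write $\xi_n\in\mathcal M(w)$ if $\xi_n$ is tight and every weak limit point $\xi$ is square integrable, with $\mathbb E\xi=0$ and $\mathbb E\xi^2=w$. Complex variables are allowed, and the square is taken without conjugation. This property is unaffected by changes of vanishing total variation.

**Lemma C.4.** *Suppose $\xi_n+\eta_n\in\mathcal M(w)$, $\mathbb E[\eta_n\mid\xi_n]=0$, $\sup_n\mathbb E|\eta_n|^4<\infty$ and $\mathbb E\eta_n^2\to w'$. Then $\xi_n\in\mathcal M(w-w')$.*

*Proof.* The pair $(\xi_n,\eta_n)$ is tight. For any limit point $(\xi,\eta)$, uniform integrability gives $\mathbb E\eta^2=w'$ and $\mathbb E\,\eta g(\xi)=0$ for all bounded continuous $g$. Thus $\mathbb E[\eta\mid\xi]=0$. Both $\eta$ and $\xi+\eta$ are square integrable, so $\xi$ is too. Expanding the first two moments of $\xi+\eta$ gives the claim. ∎

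Let $\theta_n\to\theta>1$. For a real polynomial $f$, define
$$\alpha_f=n^{-1}\operatorname{tr}f(A),\qquad \tau_f=n^{-1/2}\{v^\top f(A)v-(\theta_n-1)\operatorname{tr}f(A)\}.$$

**Lemma C.5.** *Let $0<\kappa<\bar\gamma$. Let $(C,v)$ be independent of $T$, and let $\epsilon_n$ be the total variation distance between the law of $(CT,v)$ and $\mathbb Q_{\theta_n}$. Put $\mathcal E=\{\|C\|\le c_1,\ \|v\|^2\le c_1n\}$, with $c_1$ large enough.*

*(i) Fix $\eta>0$ and finitely many polynomials. With probability at least $1-\epsilon_n-o(1)$, the event $\mathcal E$ holds and each of these polynomials satisfies $|\alpha_f-\int f\,d\nu|\le\eta$ and $|\tau_f|\le\eta\sqrt n$.*

*(ii) If $\epsilon_n\to0$, then $\tau_f\in\mathcal M\big(2(\theta-1)^2\int f^2d\nu\big)$.*

*Proof.* Take $L$ at least four times every degree involved. Define $\tilde\alpha_f,\tilde\tau_f$ by replacing $A$ with $\tilde A$. These are functions of $(CT,v,T')$. Apply Lemma C.3(ii) with $B=I$ and with $B=vv^\top-(\theta_n-1)I$. On $\mathcal E$, and conditionally on $(C,v)$, this gives
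$$\tilde\alpha_f-\alpha_f=O(1/n),\qquad \tilde\tau_f-\tau_f=O(1)\qquad\text{in }L^4. \tag{8}$$

We compare with a *reference pair*. In it, $C$ consists of the first $k$ rows of the uniform frame $O$, and $v\sim\mathcal N(0,(\theta_n-1)I)$ is independent of $C$. Then $(CT,v)$ has exactly the law $\mathbb Q_{\theta_n}$, and Lemma A.1 applies to $A$.

(i) Consider the event on which $\|CT\|\le3\sqrt n$, $\|v\|^2\le c_1n$, and each polynomial satisfies $|\tilde\alpha_f-\int f\,d\nu|\le\eta/2$ and $|\tilde\tau_f|\le\eta\sqrt n/2$. For the reference pair its probability tends to one, by Lemma A.1, Chebyshev's inequality and (8). It depends only on $(CT,v,T')$. For the given pair it therefore has probability at least $1-\epsilon_n-o(1)$.

Since $\|T^{-1}\|\le c/\sqrt n$ with probability tending to one, this event implies $\mathcal E$ outside a set of vanishing probability. A second use of (8) removes the tildes.

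(ii) Put $\eta_n=(\tilde\tau_f-\tau_f)1_{\mathcal E}$. For fixed $v$, both $\tau_f$ and $\tau_f^2$ are polynomials in $C$ of degree at most $L$. Lemma C.3(i) gives, for either pair,
$$\mathbb E[\eta_n\mid C,v]=\mathbb E[\eta_n^2\mid C,v]=0 .$$
For the reference pair, $\tau_f$ is centered with bounded fourth moment, and its variance tends to $w=2(\theta-1)^2\int f^2d\nu$. Hence $\tau_f+\eta_n\in\mathcal M(w)$, and so $\tilde\tau_f\in\mathcal M(w)$.

Since $\epsilon_n\to0$, we have $\tilde\tau_f\in\mathcal M(w)$ for the given pair too. There $\mathcal E$ has probability tending to one by (i), so $\tau_f+\eta_n\in\mathcal M(w)$. Lemma C.4 applies with $w'=0$. ∎

### C.4 Proof of Theorem 5.2(ii) and (iii)

Use the normal form (7) with parameter $\theta_n$, and write $\tau_f=\bar\tau_f+\tau_f'$, where
$$\bar\tau_f=\mathbb E[\tau_f\mid C,x]=n^{-1/2}\big\{x^\top f(A)x-\operatorname{tr}f(A)(\theta_nA-I)\big\}. \tag{9}$$
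Since $\zeta$ is Gaussian and $CC^\top=I-A$,
$$\operatorname{Var}(\tau_f'\mid C,x)=\frac{4\theta_n}n\,x^\top f(A)^2(I-A)x+\frac{2\theta_n^2}n\operatorname{tr}f(A)^2(I-A)^2. \tag{10}$$
On $\mathcal E'=\{\|C\|\le c_1,\ \|x\|^2\le c_2n\}$, the conditional fourth moment of $\tau_f'$ is bounded. For large $c_2$, (7) shows that $\mathcal E\setminus\mathcal E'$ has vanishing probability.

(ii) Take $\theta_n=\theta=1/r$. Discarding pairs cannot increase the error, so we may assume $\kappa_\circ<\kappa<\bar\gamma$. By Proposition 3.1(i) and $\gamma>0$, the measure $\nu$ gives positive mass to $(0,r)$. Polynomial approximation then provides a polynomial $f$, which is the square of a real polynomial, with
$$\int f(a)(\theta a-1)\,\nu(da)=-4\eta<0 .$$

Apply Lemma C.5(i) to $f$ and to $f(a)(\theta a-1)$. Since $x^\top f(A)x\ge0$, on the event of that lemma we have $\bar\tau_f\ge3\eta\sqrt n$, and hence $|\tau_f'|\ge2\eta\sqrt n$. By Chebyshev's inequality on $\mathcal E'$, this event has vanishing probability. Therefore $\epsilon_n\to1$, and Lemma C.1 gives $\Delta_n(\{r\})\to1$.

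(iii) Let $k=1$, and suppose $\Delta_n(\{r\})\to0$ along a subsequence. As in Lemma C.5, $\|C\|\le c_1$ with probability tending to one. Lemma C.3(ii) gives $\tilde A-A\to0$ in probability, for both the given pair and the reference pair. For the reference pair, $\|C\|^2\to\gamma$ in probability. Since $\tilde A$ is a function of $(CT,T')$, the same holds for the given pair.

By (7), $|\mathbb E\exp(\mathrm iv)|\le\mathbb E\exp(-\theta\|C\|^2/2)$. The left side tends to $\exp\{-(\theta-1)/2\}$, and the right side tends to $\exp(-\theta\gamma/2)$. Thus $\theta\gamma\le\theta-1$, which means $r+\gamma\le1$. ∎

### C.5 Proof of Theorem 5.1(ii)

If $r+\gamma\ge1$, the claim follows from Theorem 5.2(ii). Otherwise, by discarding pairs, assume $\kappa_*<\kappa<\kappa_\circ$. Suppose that $\Delta_n([r',r])\to0$ along a subsequence.

Fix $h>0$ and put $\theta=1/r$. Apply Lemma C.1 with $\Theta=\{\theta,\theta+h/\sqrt n\}$, and let $\theta_n$ be either of these two values. By Lemma C.5, the event $\mathcal E'$ has probability tending to one and $\tau_g$ is tight for every polynomial $g$. Hence $\bar\tau_g$ is tight, and (9) yields
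$$n^{-1}x^\top g(A)x\to\int g(a)(\theta a-1)\,\nu(da)\quad\text{in probability.}$$
The conditional variance (10) therefore converges in probability to
$$\int f(a)^2\{4\theta(1-a)(\theta a-1)+2\theta^2(1-a)^2\}\,\nu(da).$$
Now apply Lemma C.4 with $\xi_n=\bar\tau_f$ and $\eta_n=\tau_f'1_{\mathcal E'}$. Using Lemma C.5(ii) and the identity $\theta-1=(\theta a-1)+\theta(1-a)$, we obtain
$$\bar\tau_f\in\mathcal M(w_f),\qquad w_f=2\int f(a)^2(\theta a-1)^2\,\nu(da). \tag{11}$$

Let $V_n$ be the statistic (9) computed with $\theta$ in place of $\theta_n$. It is the same function of $(C,x)$ under both parameter values. Under $\theta$, its weak limits have mean $0$ and variance $w_f$. Under $\theta+h/\sqrt n$, it equals $\bar\tau_f+hn^{-1}\operatorname{tr}Af(A)$. By (11), its weak limits then have mean $h\int af(a)\,\nu(da)$.

The parameter affects $(S,C,x)$ only through $S$, which is a scaled $\chi^2_{n-q}$ variable. Under $\theta$, the likelihood ratio of the two values converges in law to a lognormal variable $\Lambda$ with mean $1$ and variance $\exp\{h^2\bar\gamma/(2\theta^2)\}-1$.

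Pass to a subsequence along which $V_n$ and this ratio converge jointly to $(V,\Lambda)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $V_n$ under the second value is $B\mapsto\mathbb E[\Lambda1_{V\in B}]$. Consequently
$$h\int af(a)\,\nu(da)=\mathbb E[(\Lambda-1)V].$$
Apply Cauchy–Schwarz, divide by $h^2$ and let $h\downarrow0$. For every real polynomial $f$, this gives
$$\Big(\int af(a)\,\nu(da)\Big)^2\le\frac{\bar\gamma\,w_f}{2\theta^2}=\bar\gamma\int f(a)^2(a-r)^2\,\nu(da).$$

Since $\kappa<\kappa_\circ$, the support of $\nu$ is a compact subset of $(r,1]$. Let $f$ converge uniformly to $a/(a-r)^2$ on it. The inequality becomes
$$\int(1-r/a)^{-2}\,\nu(da)\le\bar\gamma .$$
By Proposition 3.1(ii), this contradicts $\kappa>\kappa_*$. ∎

## Appendix D. Proof of Proposition 5.3

By block inversion of the empirical covariance matrix, the plug-in generator uses
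$$\tilde e=r_n\hat R+\sqrt{(1-r_n)_+}\,\xi,\qquad r_n=n/\|\hat R\|^2 .$$
We define this vector on all $n$ points. Let $G$ be the matrix $W$ standardized by its true mean and covariance, and let $\Psi$ be $GG^\top$ with its diagonal set to zero. Consider
$$Z_n=n^{-2}\sum_{i,j\le k}\tilde e_i\Psi_{ij}R_j .$$
For fixed true parameters, this is a function of the output.

For true labels, $Z_n$ is centered with variance $O(k^2q/n^4)\to0$. Indeed, the $\Psi_{ij}$ with $i<j$ are centered, uncorrelated, of variance $q$ and independent of $(e,R)$.

For plug-in labels, let $\Phi$ be the $n\times n$ matrix with entries $\tilde e_i\Psi_{ij}R_j$. Gaussian maximal bounds give $\|\Phi\|=O_P(n\log n)$. We have $G^\top\hat R=0$ and $\xi^\top GG^\top R=O_P(n^{3/2})$. Also $\max_i|\|G_i\|^2-q|=o_P(n)$ and $\tilde e^\top R=n+O_P(\sqrt n)$. Hence
$$1_n^\top\Phi1_n=\tilde e^\top GG^\top R-\sum_i\|G_i\|^2\tilde e_iR_i=-\gamma n^2+o_P(n^2).$$

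By exchangeability, $Z_n$ has the law of $n^{-2}z^\top\Phi z$, where $z$ is the indicator of an independent uniform $k$-subset. Couple $z$ with a vector $z'$ of independent Bernoulli$(k/n)$ variables so that they differ in $O_P(\sqrt n)$ places. This changes the quadratic form by $O_P(n^{3/4}\|\Phi\|)=o_P(n^2)$.

Given $\Phi$, the variable $z'^\top\Phi z'$ has mean $(k/n)^2\,1_n^\top\Phi1_n$ and variance at most $cn\|\Phi\|^2$. Thus $Z_n\to-\kappa^2\gamma$ in probability. The event $\{Z_n<-\kappa^2\gamma/2\}$ has probability tending to one for plug-in labels and to zero for true labels. ∎
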